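# An Attainable Information Bound for Estimation With Outliers Confined to an Unknown Region

Claude

*Autonomous unpublished manuscript*

We consider smooth parametric models contaminated by outliers that lie in an unknown region holding at most a given fraction $\delta<1/2$ of the data. The region may overlap the bulk of the distribution. Our three conditions on the model hold for the whole generalized log-gamma family. We construct an estimator of any smooth scalar parameter that is $n^{1/2}$ consistent, uniformly over compact parameter sets and outlier-free regions of bounded complexity. Accuracy is measured by the variance that governs the far tail of the limiting error. The best such variance is obtained by replacing the Fisher information with the variance of a trimmed score. The estimator is minimax for this criterion. It is also best among uniformly $n^{1/2}$ consistent estimators at every contaminated distribution satisfying a nondegeneracy condition. No such estimator is asymptotically linear at the model. We also obtain uniformly valid confidence intervals whose length is optimal to first order as the level tends to one and the permitted complexity grows.

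KEY WORDS: Exact fit; Generalized log-gamma distribution; Gross error model; Trimmed information.

## 1. INTRODUCTION

Location-scale-shape families such as the generalized log-gamma (Prentice 1974) are often fitted to data that contain outliers. Agostinelli, Marazzi, and Yohai (2014) proposed a two-stage procedure for this purpose, and Agostinelli et al. (2017) extended it to censored regression. The first stage is the Qτ estimator, which tries to match a majority of the empirical quantiles. It is $n^{1/2}$ consistent at the model, but appears not to be asymptotically normal. A weighted likelihood step then supplies normality and full efficiency. The resulting confidence intervals are justified only in the absence of outliers. One would like to know when inference at rate $n^{1/2}$ is possible in their presence, and how precise it can be.

If a fraction $\epsilon$ of the data is arbitrary, an error of order $\epsilon$ is unavoidable (Huber 1964; Chen, Gao, and Ren 2018), and confidence intervals must allow for it (Fraiman, Yohai, and Zamar 2001; Luo and Gao 2024). Several restrictions on the outliers have therefore been studied. Collins (1976) assumed that the model holds on a central interval of known width. Other authors require the outliers to lie far in the tails (Fujisawa and Eguchi 2008; Kanamori and Fujisawa 2015; Berenguer-Rico, Johansen, and Nielsen 2023; Klooster and Nielsen 2025). A fixed fraction of shifted normal outliers may overlap the good data, but the optimal rates are then logarithmic (Carpentier et al. 2021; Kotekal and Gao 2024).

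This article turns the idea behind the Qτ estimator into an assumption: a majority of the *distribution*, and not only of the observations, is undisturbed. The outliers may be in the tails, in clusters, or at single points inside the bulk. Their proportion, position, and law are unknown. We obtain three results for this problem.

1. There is an information bound, given by the variance of a trimmed score, at every nondegenerate contaminated distribution. It applies to the error tails of all uniformly $n^{1/2}$ consistent estimators, whether or not they are asymptotically normal. There is also a minimax bound of the same form.
2. A single estimator attains all these bounds. Under a small arbitrary contamination it retains the usual error of order $\epsilon+n^{-1/2}$.
3. The same quantities determine, to first order at high confidence levels, the shortest uniformly valid confidence intervals.

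It follows that the full efficiency of the weighted likelihood step is incompatible with uniform $n^{1/2}$ consistency under such contamination. For a normal mean and $\delta=0.1$, an asymptotically normal estimator with the latter property has efficiency at most 64.1%. Hössjer (1992) found a conflict of this kind between breakdown point and efficiency within the class of S estimators. Our bound is not tied to a method of construction.

Several tools are borrowed. Estimation over unions of convex sets was studied by Cai and Low (2004a, b). The device of taking a minimum of maxima of pairwise linear estimators is from Juditsky and Nemirovski (2020). Projection of scores on cones appears in Rieder (2000). Our initial estimator adapts that of Yatracos (1985), and our criterion is a relative of the effective variance of Bahadur (1960).

Section 2 describes the model. Section 3 gives the lower bounds, and Section 4 the estimator and the intervals. Section 5 contains an example and Section 6 a discussion. All proofs are in the supplementary materials at the end.

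## 2. THE MODEL AND THE CONTAMINATION

### 2.1 Parametric Families

Let $F_\theta$ have a positive density $f_\theta$ on $\mathbb R^d$, where $\theta$ ranges over an open set $\Theta\subset\mathbb R^p$. Write $s_\theta=\nabla\log f_\theta$ and $\bar s_\theta=(s_\theta,1)$. The target is a twice continuously differentiable real function $\eta(\theta)$ whose gradient $\dot\eta$ does not vanish.

For $\xi=(\theta,c)$ with $c>0$, put $G_\xi=cF_\theta$ and $g_\xi=cf_\theta$. The letter $K$ always denotes a compact subset of $\Theta$. We assume the following.

**A1.** $\log f_\theta(y)$ is twice continuously differentiable in $\theta$, and $f_\theta(y)$ and $s_\theta(y)$ are continuous in $(\theta,y)$. For each $K$ there is $\rho>0$ such that $\sup_{\theta\in K}E_\theta M_\theta^3<\infty$, where
$$M_\theta=1+\sup_{|\theta'-\theta|\le\rho}\big(|s_{\theta'}|+|\nabla s_{\theta'}|\big).$$

**A2.** The sets $\{g_\xi>g_{\xi'}\}$ form a Vapnik–Chervonenkis (VC) class. The functions $b^{\rm T}\bar s_\theta$, for $b\in\mathbb R^{p+1}$ and $\theta\in\Theta$, form a VC-subgraph class.

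**A3.** For each $K$ and $m>0$ there is $C$ such that
$$\min(1,|\xi-\xi'|)\le C\int_A|g_\xi-g_{\xi'}|$$
for all $\xi\in K\times[1/2,1]$, all $\xi'$, and all Borel sets $A$ with $G_\xi(A)\ge m$.

Condition A3 says that any substantial piece of the density determines the parameter.

The *generalized log-gamma* distribution with $\theta=(\mu,\sigma,\lambda)$ is the law of $y=\mu+\sigma u$, where $u$ has density proportional to
$$\exp\{-(e^{\lambda u}-1-\lambda u)/\lambda^2\}.$$
The case $\lambda=0$ is the normal distribution.

**Proposition 1.** *A1–A3 hold for the generalized log-gamma family on $\Theta=\mathbb R\times(0,\infty)\times\mathbb R$. They also hold for the multivariate normal family.*

The conditions are preserved when some coordinates of $\theta$ are fixed or $\Theta$ is replaced by an open subset. Thus $\eta$ may be $\mu$, $\sigma$, $\lambda$, or the mean $E(e^y)$ on the set $\sigma\lambda>-1$ where it is finite.

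### 2.2 Localized Contamination

The observations $y_1,\dots,y_n$ are independent with law
$$P=(1-\epsilon)F_\theta+\epsilon H=G_\xi+R,\qquad \xi=(\theta,1-\epsilon),\quad R=\epsilon H.\tag{1}$$
Fix $\delta\in(0,1/2)$. A *box* is a product of intervals, bounded or not, and $\mathcal S_k$ is the class of unions of at most $k$ boxes. Let $\mathcal P(K,k)$ be the set of distributions (1) with $\theta\in K$ such that
$$R(S)=0\quad\text{and}\quad P(S)\ge1-\delta\qquad\text{for some }S\in\mathcal S_k.\tag{2}$$
When $d=1$, the distribution function of $P$ equals $(1-\epsilon)F_\theta$ plus a constant on each interval of $S$. Thus a fraction $1-\delta$ of the quantiles of $P$ are exact model quantiles, once the ranks are corrected for the outliers.

Two sets satisfying (2) overlap in probability at least $1-2\delta$. By A3, $P$ therefore determines $\xi$. Identifiability fails for $\delta>1/2$ (Section S.3).

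The *clean region* $O$ is the complement of the support of $R$. If $P(O)>1-\delta$, then (2) holds for some $k$, because $O$ is open.

We call $P$ *nondegenerate* if $P(O)>1-\delta$ and the absolutely continuous part of $R$ has positive density Lebesgue almost everywhere on the support of $R$. The second requirement holds, for instance, when $R=0$, when the support is a null set, and when $R$ consists of finitely many point masses and positive densities on intervals.

### 2.3 Exact Fit and Tail Variance

For an estimator $T=(T_n)$ and a class $\mathcal Q$ of distributions, put
$$\pi(x;T,\mathcal Q)=\limsup_{n\to\infty}\ \sup_{P\in\mathcal Q}P\{n^{1/2}|T_n-\eta(\theta)|>x\}.$$

*Definition.* $T$ has the *exact fit property* if $\pi(x;T,\mathcal P(K,k))\to0$ as $x\to\infty$, for every $K$ and $k$. The *tail variance* $\operatorname{tvar}(T,\mathcal Q)$ is the infimum of the $v>0$ such that $\pi(x;T,\mathcal Q)\le e^{-x^2/(2v)}$ for all large $x$.

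The first notion is an analog, for distributions, of the exact fit property in regression (Rousseeuw and Leroy 1987). If $T$ is asymptotically normal at $P$, then $\operatorname{tvar}(T,P)$ is its asymptotic variance. In general, the tail variance gives the leading constant in error bounds that hold with high probability.

## 3. THE INFORMATION BOUNDS

Let $h\ne0$. By A3, the directional score $h^{\rm T}s_\theta$ has a continuous distribution under $F_\theta$ (Section S.2). Denote its quantile function by $q_h$.

Suppose that $P(O)>1-\delta$. Let $A_h$ be the subset of $O$, of probability $P(A_h)=1-\delta$, on which $h^{\rm T}s_\theta$ is largest. Define the *trimmed informations*
$$J_P(h)=\min_\gamma\int_{A_h}(h^{\rm T}s_\theta+\gamma)^2\,dP,\qquad
J^*_\theta(h)=\min_\gamma\int_\delta^{1-\delta}(q_h(u)+\gamma)^2\,du.$$
At $P=F_\theta$, the first is $\min_\gamma\int_\delta^1(q_h+\gamma)^2du$. The Fisher information in direction $h$ is the same expression with the integral over $(0,1)$.

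The corresponding variance bounds are
$$V_\pm(P)=\sup_{\dot\eta^{\rm T}h=\pm1}\frac1{J_P(h)},\qquad V(P)=\max\{V_+(P),V_-(P)\},\qquad
V^*(\theta)=\sup_{\dot\eta^{\rm T}h=1}\frac1{J^*_\theta(h)}.$$

**Theorem 1.** *Assume A1–A3.*

*(a) If $T$ has the exact fit property, then $\operatorname{tvar}(T,P)\ge V(P)$ for every nondegenerate $P$.*

*(b) If $K$ is the closure of its interior, then every estimator satisfies*
$$\sup_k\operatorname{tvar}(T,\mathcal P(K,k))\ge\sup_{\theta\in K}V^*(\theta).$$

*(c) An estimator with the exact fit property is not asymptotically linear at any $F_\theta$.*

Part (a) has no exceptional set of superefficiency points. Trimming strictly reduces the information, so $V(F_\theta)$ exceeds the Cramér–Rao bound. Hence no fully efficient estimator has the exact fit property.

## 4. THE MIN–MAX ESTIMATOR

### 4.1 Scores for a Pair of Sets

Put $m_0=(3-2\delta)/4$, so that $1/2<m_0<1-\delta$. Call $(\xi,S,S')$ *admissible* if $c\le1$ and the Borel sets $S$ and $S'$ have $G_\xi$-measure at least $m_0$.

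For $b=(h,\gamma)$, let $\ell_b=b^{\rm T}\bar s_\theta$, with positive and negative parts $\ell_b^+$ and $\ell_b^-$. Define
$$J_{\xi,S,S'}(b)=\int_S(\ell_b^+)^2dG_\xi+\int_{S'}(\ell_b^-)^2dG_\xi .$$
Let $a=(\dot\eta(\theta),0)$, and let $b^*$ maximize the strictly concave function $2a^{\rm T}b-J_{\xi,S,S'}(b)$. Set
$$\psi_{\xi,S,S'}=\ell_{b^*}^+1_S-\ell_{b^*}^-1_{S'},\qquad v(\xi,S,S')=\int\psi_{\xi,S,S'}^2\,dG_\xi .$$
The function $\psi$ is nonpositive outside $S$ and nonnegative outside $S'$. Outliers that avoid $S$ can only lower a sum of its values, and outliers that avoid $S'$ can only raise it.

### 4.2 Definition of the Estimator

Let $P_n$ be the empirical distribution and $k_n=\lceil n^{1/3}\rceil$. For $S\in\mathcal S_{k_n}$, let $D_n(\xi,S)$ be the supremum of $|P_n(A)-G_\xi(A)|$ over the sets
$$A=S\setminus S'\quad\text{and}\quad A=S\cap S'\cap Y,\tag{3}$$
where $S'\in\mathcal S_{k_n}$ and $Y$ is either $\mathbb R^d$ or one of the sets in A2. The *initial estimator* $(\tilde\xi,\tilde S)$ minimizes $D_n$ to within $1/n$, subject to $c\le1$ and $G_\xi(S)\ge1-\delta$.

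The candidate clean sets are $\mathcal C=\{S\in\mathcal S_{k_n}:G_{\tilde\xi}(S)\ge m_0\}$. For $S,S'\in\mathcal C$, write $\tilde\psi_{S,S'}$ and $\tilde v_{S,S'}$ for the quantities of Section 4.1 at $\tilde\xi$. Each pair gives a one-step estimator
$$L(S,S')=\eta(\tilde\theta)+\frac1n\sum_{i=1}^n\tilde\psi_{S,S'}(y_i).$$

Let $k(S)$ be the least number of boxes whose union is $S$, and let $\omega_k=k^{1/2}\log(ek)$. We penalize lack of fit and complexity by
$$\Pi(S)=\{P_n(S)-G_{\tilde\xi}(S)\}^2+\{(1-\delta-G_{\tilde\xi}(S))^+\}^2,\qquad
\operatorname{pen}(S)=\Pi(S)+n^{-1/2}\omega_{k(S)}.$$
For real $z$, put
$$\hat T_n(z)=\inf_{S\in\mathcal C}\ \sup_{S'\in\mathcal C}\Big\{L(S,S')+z(\tilde v_{S,S'}/n)^{1/2}+\operatorname{pen}(S)-\operatorname{pen}(S')\Big\}.\tag{4}$$
The *min–max estimator* is $\hat T_n=\hat T_n(0)$. It uses $\delta$, but not $\epsilon$, $k$, or $K$.

### 4.3 Optimality and Robustness

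**Theorem 2.** *Assume A1–A3.*

*(a) For each $K$ and $v>\sup_KV^*$ there is $C$ such that, for all $x\ge0$,*
$$\limsup_{n\to\infty}\ \sup_{k\le k_n}\ \sup_{P\in\mathcal P(K,k)}P\{n^{1/2}|\hat T_n-\eta(\theta)|>\omega_k+x\}\le Ce^{-x^2/(2v)}.\tag{5}$$
*Thus $\hat T$ has the exact fit property and attains the bound of Theorem 1(b).*

*(b) For every nondegenerate $P$, $\operatorname{tvar}(\hat T,P)=V(P)$.*

*(c) Given also a bounded set $B$, there are $r_0>0$ and $C'$ for which (5) extends as follows. The class $\mathcal P(K,k)$ is replaced by all distributions (1) with $\theta\in K$ for which some $S\in\mathcal S_k$ satisfies $S\subset B$, $G_\xi(S)\ge1-\delta$, and $r=R(S)\le r_0$. The threshold $\omega_k+x$ is replaced by $\omega_k+x+C'n^{1/2}r$.*

In part (c), take $S$ to be one large box. The error is then $O_P(\epsilon+n^{-1/2})$, uniformly over $\theta\in K$, small $\epsilon$, and *all* $H$.

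### 4.4 Confidence Intervals

Call intervals $I_n$ *honest* for $(\alpha,K,k)$ if
$$\liminf_n\inf_{P\in\mathcal P(K,k)}P\{\eta(\theta)\in I_n\}\ge1-\alpha.$$
Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha/2)$. Put $w(P)=V_+(P)^{1/2}+V_-(P)^{1/2}$.

**Theorem 3.** *Assume A1–A3 and fix $K$.*

*(a) There are constants $\zeta_\alpha$, depending on $K$ and satisfying $\zeta_\alpha/z_\alpha\to1$ as $\alpha\to0$, such that*
$$\hat I_n=\big[\hat T_n(-\zeta_\alpha)-n^{-1/2}\omega_k,\ \hat T_n(\zeta_\alpha)+n^{-1/2}\omega_k\big]$$
*is honest for $(\alpha,K,k)$, for every $k$. For every nondegenerate $P$ with $\theta\in K$ and every $\nu>0$,*
$$\lim_{\alpha\to0}\limsup_nP\{n^{1/2}|\hat I_n|>(w(P)+\nu)z_\alpha\}=0.$$

*(b) Let $P$ be nondegenerate with $\theta$ interior to $K$, and let $\nu>0$. For all sufficiently large $k$, any family of intervals honest for $(\alpha,K,k)$ satisfies*
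$$\lim_{\alpha\to0}\limsup_nP\{n^{1/2}|I_n|<(w(P)-\nu)z_\alpha\}=0.$$

## 5. EXAMPLE

Consider the mean of a normal distribution with unit variance. Let $z=\Phi^{-1}(1-\delta)$ and $\varphi=\Phi'$. Direct integration gives
$$\frac1{V(F_\theta)}=\operatorname{eff}(\delta)=1-\delta-z\varphi(z)-\frac{\varphi(z)^2}{1-\delta},\qquad \frac1{V^*}=1-2\delta-2z\varphi(z).$$

Table 1. Best tail efficiencies for a normal mean among estimators with the exact fit property

| $\delta$ | 0.01 | 0.05 | 0.10 | 0.25 | $\to0.5$ |
|---|---|---|---|---|---|
| At the model | 0.927 | 0.769 | 0.641 | 0.401 | 0.182 |
| Worst case | 0.856 | 0.561 | 0.350 | 0.071 | 0 |

The second row of Table 1 equals the normal efficiency of least trimmed squares with trimming fraction $2\delta$.

Now add a point mass of size $\epsilon<\delta$, the type of contamination used in the simulations of Agostinelli, Marazzi, and Yohai (2014). Wherever the point lies, $\hat T_n$ is $n^{1/2}$ consistent, with tail variance
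$$\Big\{(1-\epsilon)\operatorname{eff}\Big(\frac{\delta-\epsilon}{1-\epsilon}\Big)\Big\}^{-1}.$$
As $\epsilon$ approaches $\delta$, this tends to $1/(1-\epsilon)$, the asymptotic variance of the mean of the good observations.

## 6. DISCUSSION

When outliers leave most of the distribution untouched, they need not cause asymptotic bias. Their cost is a loss of information, and Theorems 1–3 determine this loss. Theorem 1(c) shows that any uniform solution must lie outside the class of asymptotically linear estimators.

The loss concerns tail probabilities and confidence statements. One may project an efficient estimator on $[\hat T_n-Mn^{-1/2},\hat T_n+Mn^{-1/2}]$, in the manner of Efron and Morris (1971). The result has the same tail variances as $\hat T_n$. At a given $F_\theta$, it equals the efficient estimator with limiting probability as close to one as desired when $M$ is large. By Theorem 3(b), this does not shorten honest intervals.

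The optimality proved here is of first order in the tail. We do not claim that the term $\omega_k$ is optimal, and the constants $\zeta_\alpha$ are not given numerically. Fast computation of (4), finite sample calibration, and censored observations remain to be studied.

## SUPPLEMENTARY MATERIALS: PROOFS

Constants $C$ may change from line to line. They may depend on the model, $\eta$, $\delta$, and $K$. Where needed, A1 and A3 are applied to a compact neighborhood of $K$. Probabilities of possibly nonmeasurable events are outer probabilities.

### S.1 Proof of Proposition 1

*Condition A1.* Let $u=(y-\mu)/\sigma$. Binet's formula for the gamma function gives
$$\log f_\theta(y)=-\log(\sigma\sqrt{2\pi})-2\int_0^\infty\frac{\arctan(\lambda^2t)}{e^{2\pi t}-1}dt-\Lambda,\qquad
\Lambda=u^2\int_0^1(1-t)e^{t\lambda u}dt.$$
This is smooth in $(\theta,y)$, including at $\lambda=0$. On compact parameter sets, its first two derivatives in $\theta$ are bounded by $C(1+|y|)^4(1+e^{\lambda u})$. Therefore
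$$M_\theta\le C(1+|y|)^4e^{C\rho|y|}(1+e^{\lambda u}).$$
For $|\lambda|\le\bar\lambda$ we have $e^{\lambda u}\le4+2\bar\lambda^2\Lambda$ and $\Lambda\ge|u|/\bar\lambda-1/\bar\lambda^2$. Hence
$$M_\theta^3f_\theta\le C(1+|y|)^{12}e^{C\rho|y|-|u|/(2\bar\lambda)}.$$
The integral of this bound is uniformly finite on $K$ when $\rho$ is small.

*Condition A2.* By Rolle's theorem, a nonzero function $\sum_ip_i(y)e^{\kappa_iy}$, with polynomials $p_i$ and distinct real $\kappa_i$, has at most $\sum_i(\deg p_i+1)-1$ real zeros.

For $\lambda\neq0$,
$$\log g_\xi=\alpha_0+\alpha_1y-\alpha_2e^{\kappa y},\qquad \kappa=\lambda/\sigma,\quad\alpha_1=1/(\lambda\sigma),\quad\alpha_2=\lambda^{-2}e^{-\kappa\mu}.$$
The map $\xi\mapsto(\alpha_0,\alpha_1,\alpha_2,\kappa)$ has a smooth inverse. The components of $\bar s_\theta$ are therefore a basis of the span of $1,y,e^{\kappa y},ye^{\kappa y}$. For $\lambda=0$, $\log g_\xi$ is quadratic, and $\bar s_\theta=(u/\sigma,(u^2-1)/\sigma,-u^3/6,1)$ is a basis of the cubic polynomials. Three facts follow.

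- (i) If $\xi\ne\xi'$, then $\log g_\xi-\log g_{\xi'}$ has at most three zeros.
- (ii) If $b\ne0$, then $b^{\rm T}\bar s_\theta$ has at most three zeros.
- (iii) A nonzero difference $b^{\rm T}\bar s_\theta-b'^{\rm T}\bar s_{\theta'}$ has at most five zeros.

By (i), each set in A2 is a union of at most four intervals. If the subgraphs shattered seven points, the two alternating patterns would give a nonzero difference with six zeros, contrary to (iii).

*Condition A3.* Let $e=\int_A|g_\xi-g_{\xi'}|$. It suffices to treat small $e$. By Markov's inequality, $|g_{\xi'}/g_\xi-1|\le2e/m$ on a set of $G_\xi$-measure at least $m/2$. The densities $g_\xi$, for $\xi\in K\times[1/2,1]$, are uniformly bounded and tight. This set therefore contains points $x_1<\dots<x_4$ such that $x=(x_1,\dots,x_4)$ lies in a compact set $\mathcal X$ of strictly increasing quadruples, depending only on $K$ and $m$.

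The map $\Psi_x(\xi)=(\log g_\xi(x_i))_{i\le4}$ is injective by (i), and its derivative is nonsingular by (ii). Apply the inverse function theorem uniformly on $K\times[1/2,1]\times\mathcal X$. For small $t$, every point within $t$ of $\Psi_x(\xi)$ is the image of a parameter within $Ct$ of $\xi$. Since $|\Psi_x(\xi')-\Psi_x(\xi)|\le Ce$, injectivity gives $|\xi'-\xi|\le Ce$.

*The multivariate normal family.* Here $\log g_\xi$ is a quadratic polynomial whose coefficient vector is a diffeomorphic function of $\xi$. This gives A1 and A2. By compactness, $G_\xi\{|q|\le t\}\to0$ as $t\to0$, uniformly over $\xi\in K\times[1/2,1]$ and quadratic polynomials $q$ with unit coefficient vector. The Markov step above then bounds the coefficients of $\log g_{\xi'}-\log g_\xi$ by $Ce$, which gives A3. ∎

### S.2 Properties of the Scores

Scheffé's theorem and the third moment bound in A1 show that $\int|\bar s_\theta|^2g_\xi$ is continuous in $\xi$. Together with pointwise continuity, this makes $\xi\mapsto\bar s_\theta g_\xi^{1/2}$ continuous in $L^2$. In particular, $g_\xi^{1/2}$ is differentiable in $L^2$.

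In A3, let $\xi'=(\theta+th,ce^{t\gamma})$ and $t\to0$. The Cauchy–Schwarz inequality then gives
$$\int_A\ell_b^2\,dG_\xi\ge|b|^2/C_m\qquad\text{if }\xi\in K\times[1/2,1]\text{ and }G_\xi(A)\ge m.\tag{6}$$
Thus $h^{\rm T}s_\theta$ has no atoms when $h\neq0$.

**Lemma 1.** *The following hold uniformly over admissible triples whose parameters lie in $K$.*

*(a) $b^*$ exists and is unique, $|b^*|\le C$, and $1/C\le v\le C$. Moreover,*
$$\int\psi\,\bar s_\theta\,dG_\xi=a,\qquad v(\xi,S,S')=\sup_{a^{\rm T}b=1}\frac1{J_{\xi,S,S'}(b)}.$$

*(b) $v(\xi,S,S')-v(\xi_1,S_1,S_1')\to0$ as $|\xi-\xi_1|+G_\xi(S\triangle S_1)+G_\xi(S'\triangle S_1')\to0$.*

*(c) Let $\psi_1$ and $v_1$ belong to an admissible triple with parameter $\xi_1$. As $|\xi-\xi_1|\to0$,*
$$\int\psi_1^2\,dG_\xi-v_1\to0,\qquad\Big|\eta(\theta_1)+\int\psi_1\,dG_\xi-\eta(\theta)\Big|\le C|\xi-\xi_1|^2.$$

*Proof.* (a) The function $J$ is the sum of $\int_{S\cap S'}\ell_b^2\,dG_\xi$ and a nonnegative convex function. Since $G_\xi(S\cap S')\ge2m_0-1>0$, (6) shows that $J$ is strictly convex and that $|b|^2/C\le J(b)\le C|b|^2$.

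The first identity is the stationarity condition at $b^*$. Multiplying it by $b^*$ gives $v=J(b^*)=a^{\rm T}b^*$. Hence
$$v=\max_b\{2a^{\rm T}b-J(b)\}=\sup_{b\neq0}\frac{\{(a^{\rm T}b)^+\}^2}{J(b)},$$
by homogeneity. The bounds follow.

(b) $J(b)^{1/2}$ is the $L^2$ norm of $(\ell_bg_\xi^{1/2})^+1_S-(\ell_bg_\xi^{1/2})^-1_{S'}$. A small change in $\xi$ therefore changes it by $o(1)|b|$. By Hölder's inequality, changing the sets by measure $t$ changes $J(b)$ by at most $Ct^{1/3}|b|^2$. Now use the last display, the lower bound on $J$, and the continuity of $a$.

(c) We have $|\psi_1|\le CM_{\theta'}$ for every $\theta'$ between $\theta_1$ and $\theta$. Hölder's inequality gives $\int\psi_1^2|g_\xi-g_{\xi_1}|\le C\|g_\xi-g_{\xi_1}\|_1^{1/3}\to0$.

By (a), the function $\xi\mapsto\int\psi_1g_\xi$ vanishes at $\xi_1$ and has gradient $(\dot\eta(\theta_1),0)$ there. Its second derivatives along the segment are bounded by $CE_{\theta'}M_{\theta'}^3$. Taylor's formula completes the proof. ∎

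**Lemma 2.** *(a) If $P(O)>1-\delta$, then*
$$V_+(P)=\sup_Av(\xi,O,A),\qquad V_-(P)=\sup_Av(\xi,A,O),$$
*where $A$ ranges over Borel subsets of $O$ with $P(A)\ge1-\delta$.*

*(b) $V^*(\theta)$ is the supremum of $v(\xi,S,S')$ over $\xi=(\theta,c)$ with $c\le1$ and over sets of $G_\xi$-measure at least $1-\delta$. It suffices to take $c=1$.*

*(c) In (a), and in (b) with $c=1$, the sets $A,S,S'$ may be restricted to finite unions of boxes of measure greater than $1-\delta$. The function $V^*$ is locally bounded and lower semicontinuous.*

*Proof.* (a) Fix $h$. The function $\ell_b^-$ is nonincreasing in $h^{\rm T}s_\theta$, so $\int_A(\ell_b^-)^2dP\ge\int_{A_h}(\ell_b^-)^2dP$. Hence
$$J_{\xi,O,A}(b)\ge\int_{A_h}\ell_b^2\,dP\ge J_P(h).$$
Equality holds when $A=A_h$ and $\gamma$ centers $\ell_b$ on $A_h$, because then $\ell_b\le0$ on $O\setminus A_h$. Now apply Lemma 1(a) and the identity $J_{\xi,A,O}(b)=J_{\xi,O,A}(-b)$.

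(b) The weights $c1_S$ and $c1_{S'}$ lie in $[0,1]$ and have $F_\theta$-integral at least $1-\delta$. Therefore
$$J_{\xi,S,S'}(b)\ge\int_0^{1-\delta}\{(q_h+\gamma)^+\}^2du+\int_\delta^1\{(q_h+\gamma)^-\}^2du\ge J_\theta^*(h).$$
Equality holds for $c=1$, $S=\{h^{\rm T}s_\theta\le q_h(1-\delta)\}$, and $S'=\{h^{\rm T}s_\theta\ge q_h(\delta)\}$, with $-\gamma$ equal to the mean of $q_h$ on $(\delta,1-\delta)$.

(c) Enlarge each set slightly, approximate it in measure by a finite union of boxes, and apply Lemma 1(b). In (a) this can be done inside $O$, which is open and has probability greater than $1-\delta$. The strict inequalities persist under small changes in $\theta$, so $V^*$ is lower semicontinuous. It is locally bounded by Lemma 1(a). ∎

### S.3 Proof of Theorem 1

We use a standard consequence of local asymptotic normality, Le Cam's third lemma, and the Neyman–Pearson lemma (van der Vaart 1998, Chapters 6, 15, and 25). Let $P_t$ and $P_t'$, $t\ge0$, be paths from $P$ that are differentiable in quadratic mean, with scores $\chi$ and $\chi'$. Suppose that $\operatorname{var}_P(\chi'-\chi)\le j$. Then, for $t=xn^{-1/2}$ with $x>0$ fixed, and any events $E_n$ determined by the sample,
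$$\liminf P_t'(E_n)\ge\Phi(u)\quad\Longrightarrow\quad\liminf P_t(E_n)\ge\Phi(u-xj^{1/2}).\tag{7}$$

*Least favorable paths.* Let $P$ be nondegenerate, $b=(h,\gamma)$, and $\xi_t=(\theta+th,ce^{t\gamma})$. Let $N_t$ be the smallest measure that is at least as large as both $P$ and $G_{\xi_t}$. Take $S,S'\in\mathcal S_k$ contained in $O$, each of probability greater than $1-\delta$. Define probability measures by
$$P_t\propto P|_S+N_t|_{S^c},\qquad P_t'\propto G_{\xi_t}|_{S'}+N_t|_{S'^c}.$$
If $K$ is a neighborhood of $\theta$, both belong to $\mathcal P(K,k)$ for small $t$. Their parameters are $\theta$ and $\theta+th$.

Let $p$ be the density of the absolutely continuous part of $P$. In passing from $P$ to $N_t$, the singular part is unchanged, and the root density increases by
$$(g_{\xi_t}^{1/2}-p^{1/2})^+=t\Big(\tfrac12\ell_bg_\xi^{1/2}-\frac{p^{1/2}-g_\xi^{1/2}}t\Big)^++o(t)\quad\text{in }L^2.$$
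On $O$ we have $p=g_\xi$. Off $O$, nondegeneracy gives $p>g_\xi$ almost everywhere. By dominated convergence, the increase is $\frac t2\ell_b^+1_Op^{1/2}+o(t)$. The two paths are therefore differentiable in quadratic mean. Up to centering constants, their scores are
$$\chi=\ell_b^+1_{O\setminus S},\qquad\chi'=\ell_b^+1_O-\ell_b^-1_{S'}.$$
Consequently,
$$\operatorname{var}\chi'\le J_{\xi,O,S'}(b),\qquad\operatorname{var}(\chi'-\chi)\le J_{\xi,S,S'}(b).\tag{8}$$

*Part (a).* Let $j>1/V(P)$. By Lemma 2, there are $S'$ and $b$ with $|\dot\eta^{\rm T}h|=1$ and $J_{\xi,O,S'}(b)<j$. The exact fit property provides $M$, not depending on $x$, such that
$$\liminf P_t'\{n^{1/2}|T_n-\eta(\theta+th)|\le M\}\ge1/2.$$
Also, $n^{1/2}|\eta(\theta+th)-\eta(\theta)|\to x$. Apply (7) with the constant path $P$ in place of $P_t$. This gives
$$\pi(x-M-1;T,P)\ge\Phi(-xj^{1/2})\qquad\text{for all }x>0.$$
Hence $\operatorname{tvar}(T,P)\ge1/j$.

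*Part (b).* Let $\theta$ be interior to $K$, $P=F_\theta$, and $j>1/V^*(\theta)$. Choose $S,S',b$ with $\dot\eta^{\rm T}h=1$ and $J_{\xi,S,S'}(b)<j$. Put $E_n=\{n^{1/2}(T_n-\eta(\theta))>x/2\}$.

By (7) and (8) with $u=xj^{1/2}/2$, at least one of $P_t(E_n)$ and $P_t'(E_n^c)$ has upper limit at least $\Phi(-xj^{1/2}/2)$. Hence
$$\pi(x/2-1;T,\mathcal P(K,k))\ge\Phi(-xj^{1/2}/2),$$
and the tail variance is at least $1/j$. Lower semicontinuity of $V^*$ extends the bound to boundary points of $K$.

*Part (c).* Suppose that $n^{1/2}(T_n-\eta)=n^{-1/2}\sum_i\mathrm{IF}(y_i)+o_P(1)$ under $F_\theta$, where $\mathrm{IF}$ has mean zero and finite variance. By (a), $\mathrm{IF}$ is not zero. There is therefore a box $D$ with $F_\theta(D)<\delta$ and $\int_D\mathrm{IF}\,dF_\theta\ne0$.

For small $t$, the law proportional to $(1+t1_D)F_\theta$ belongs to $\mathcal P(\{\theta\},2d)$. At $t=xn^{-1/2}$, Le Cam's third lemma gives $n^{1/2}(T_n-\eta)$ a normal limit with mean $x\int_D\mathrm{IF}\,dF_\theta$ and fixed variance. Since $x$ is arbitrary, this contradicts the exact fit property. ∎

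To see that identifiability fails for $\delta>1/2$, take $P=F_\theta$ and $h\ne0$, and choose $\gamma$ so that $\ell_b$ has median zero. The normalized measure $N_t$ is then a contamination of both $F_\theta$ and $F_{\theta+th}$. The open sets $\{f_\theta>g_{\xi_t}\}$ and $\{f_\theta<g_{\xi_t}\}$ are free of outliers in the respective representations, and both have probability tending to $1/2$ as $t\to0$.

### S.4 Two Probability Bounds

Let $\Delta_n$ be the supremum of $|P_n-P|$ over all sets (3) with $S\in\mathcal S_{k_n}$. These sets form a class of VC dimension $O(k_n\log k_n)$. Hence $E\Delta_n=O(n^{-1/3}\log^{1/2}n)$. It follows that $\Delta_n\le n^{-0.3}$ with probability tending to one, uniformly in $P$.

**Lemma 3.** *Suppose that $\theta\in K$, $S_0\in\mathcal S_{k_n}$, $G_\xi(S_0)\ge1-\delta$, and $R(S_0)=r$. Put $e=\Delta_n+r+1/n$. If $e\le1/C$, then $|\tilde\xi-\xi|\le Ce$.*

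*Proof.* We have $D_n(\xi,S_0)\le\Delta_n+r$, and so $D_n(\tilde\xi,\tilde S)\le e$. Thus $P_n(\tilde S)\ge1-\delta-e$, and
$$G_\xi(S_0\setminus\tilde S)\le P_n(S_0\setminus\tilde S)+e\le\delta+2e.$$
The set $A=S_0\cap\tilde S$ therefore has $G_\xi(A)\ge1-2\delta-2e$.

Let $Y$ be $\{g_\xi>g_{\tilde\xi}\}$ or $\{g_{\tilde\xi}>g_\xi\}$. Both $G_\xi(A\cap Y)$ and $G_{\tilde\xi}(A\cap Y)$ are within $e$ of $P_n(A\cap Y)$. Hence $\int_A|g_\xi-g_{\tilde\xi}|\le4e$, and A3 applies. ∎

Let $Z_i=1$ if $y_i$ comes from the model component of (1), and $Z_i=0$ otherwise. Put
$$\mathbb G_n\psi=n^{-1/2}\sum_{i=1}^n\Big\{Z_i\psi(y_i)-\int\psi\,dG_\xi\Big\}.$$
Fix a nonrandom Borel set $S_0$ and a constant $b_0$. Let $\mathcal F_j(v)$ consist of the functions
$$\psi=\pm\big\{(b^{\rm T}\bar s_{\theta'})^+1_{S_0}-(b^{\rm T}\bar s_{\theta'})^-1_S\big\},\qquad|b|<b_0,\quad|\theta'-\theta|<\rho,\quad S\in\mathcal S_j,$$
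for which $\int\psi^2dG_\xi<v$. Both $\tilde\psi_{S_0,S}$ and $\tilde\psi_{S,S_0}$ have this form. Define
$$W_n(v)=\sup_{j\ge1}\Big(\sup_{\psi\in\mathcal F_j(v)}|\mathbb G_n\psi|-\omega_j\Big)^+.$$

**Lemma 4.** *For $v'>v$ there is $C$, not depending on $S_0$ or on the distribution (1) with $\theta\in K$, such that*
$$P\{W_n(v)>x\}\le Ce^{-x^2/(2v')}+Cn^{-1/2}\qquad(x\ge0).$$

*Proof.* The class $\mathcal F_j(v)$ has envelope $b_0M_\theta$. The supremum $X_j$ of $|\mathbb G_n\psi|$ over this class is unchanged if parameters and box endpoints are restricted to be rational or infinite. We may therefore treat the class as countable.

The class $\mathcal S_j$ has VC dimension $O(j\log(ej))$, and the maps $x\mapsto x^\pm$ are Lipschitz. By A2, the uniform $L^2$ entropy of $\mathcal F_j(v)$ at relative radius $t$ is at most $Cj\log(ej)\log(e/t)$. The uniform entropy maximal inequality (van der Vaart and Wellner 1996, Theorem 2.14.1) gives $EX_j\le C\{j\log(ej)\}^{1/2}$. Hence, for some $C_0$,
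$$\omega_j-2EX_j\ge j^{1/2}-C_0\qquad\text{for all }j.$$

We now use the Fuk–Nagaev inequality of Einmahl and Li (2008). Let $U_i$ be independent centered random elements of a separable Banach space, with sum $U$. Let $\Sigma$ be the supremum of the variances of $l(U)$ over linear functionals $l$ of norm at most one. Then, for $\nu,t>0$,
$$P\{\|U\|\ge2E\|U\|+t\}\le\exp\Big\{-\frac{t^2}{(2+\nu)\Sigma}\Big\}+C_\nu t^{-3}\sum_iE\|U_i\|^3.$$

Apply this to finite subclasses of $\mathcal F_j(v)$ and pass to the limit. For $v<v''<v'$ and $x\ge C_0$, we obtain
$$P\{X_j>\omega_j+x\}\le\exp\Big\{-\frac{(x-C_0)^2+j}{2v''}\Big\}+Cn^{-1/2}j^{-3/2}.$$
Sum over $j$, and enlarge $C$ to absorb $C_0$. ∎

### S.5 Proof of Theorem 2

Let $S_0\in\mathcal S_k$, with $k\le k_n$, satisfy $G_\xi(S_0)\ge1-\delta$ and $R(S_0)=r$. In parts (a) and (b), $r=0$. In part (c), $r\le r_0$ and $S_0\subset B$. Let $R_n$ be the measure that gives mass $1/n$ to each observation with $Z_i=0$.

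We work on the event
$$\Delta_n\le n^{-0.3},\qquad R_n(S_0)\le2r+n^{-0.6}.$$
By Section S.4 and Chebyshev's inequality, its probability tends to one uniformly. For small $r_0$ and large $n$, Lemma 3 gives $|\tilde\xi-\xi|\le C(r+n^{-0.3})$. Hence $S_0\in\mathcal C$, and both $|\tilde\xi-\xi|^2$ and $\Pi(S_0)$ are at most $C(r+n^{-0.6})$.

*Step 1: Removing the outliers.* Outside $S_0$ we have $\tilde\psi_{S_0,S}\le0$ and $\tilde\psi_{S,S_0}\ge0$. If $r=0$, there are almost surely no outliers in $S_0$. In part (c), both functions are bounded on $B$, so the outliers in $S_0$ change $L$ by at most $CR_n(S_0)$. By Lemma 1(c), with $e_n=C(n^{1/2}r+n^{-0.1})$,
$$n^{1/2}\{L(S_0,S)-\eta\}\le\mathbb G_n\tilde\psi_{S_0,S}+e_n,\qquad n^{1/2}\{L(S,S_0)-\eta\}\ge\mathbb G_n\tilde\psi_{S,S_0}-e_n$$
for all $S\in\mathcal C$.

Bound (4) from above by taking $S_0$ as the first set, and from below by taking it as the second. After enlarging the constant in $e_n$, we get
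$$n^{1/2}\{\hat T_n(z)-\eta\}\le\omega_k+e_n+\sup_{S\in\mathcal C}\big\{\mathbb G_n\tilde\psi_{S_0,S}+z\tilde v_{S_0,S}^{1/2}-n^{1/2}\operatorname{pen}(S)\big\},\tag{9}$$
$$n^{1/2}\{\eta-\hat T_n(z)\}\le\omega_k+e_n+\sup_{S\in\mathcal C}\big\{-\mathbb G_n\tilde\psi_{S,S_0}-z\tilde v_{S,S_0}^{1/2}-n^{1/2}\operatorname{pen}(S)\big\}.\tag{10}$$

*Step 2: Discarding sets that fit badly.* By Lemma 1, all the coefficients $|b^*|$ are below a constant $b_0$. All the quantities $\tilde v$ and $\int\tilde\psi^2dG_\xi$ are below a constant $\bar v$.

Fix $\beta>0$ and $z$. In (9) and (10), every term with $\Pi(S)>\beta$ is at most
$$W_n(\bar v)+|z|\bar v^{1/2}-n^{1/2}\beta.$$
By Lemma 4, this tends to $-\infty$ in probability, uniformly. It remains to bound the terms with $\Pi(S)\le\beta$. Such sets satisfy
$$G_\xi(S)\ge1-\delta-\beta^{1/2}-C|\tilde\xi-\xi|,\qquad R(S)\le\beta^{1/2}+\Delta_n+C|\tilde\xi-\xi|.\tag{11}$$

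*Step 3: Parts (a) and (c).* Choose $v_1$ with $\sup_KV^*<v_1<v$. By the first inequality in (11), adding a set of small measure to $S$ gives a Borel set of $G_\xi$-measure at least $1-\delta$.

For small $\beta$ and $r_0$ and large $n$, Lemmas 1(b), 1(c), and 2(b) then show that $\tilde\psi_{S_0,S}$ and $\tilde\psi_{S,S_0}$ belong to $\mathcal F_{k(S)}(v_1)$. Thus, with probability tending to one uniformly,
$$n^{1/2}|\hat T_n-\eta|\le\omega_k+e_n+W_n(v_1).$$
Lemma 4 proves (a) and (c).

*Step 4: Part (b).* Let $P$ be nondegenerate and $\nu>0$. Given $\beta$, choose a finite union of boxes $S_0\subset O$ with $P(S_0)\ge1-\delta$ and $P(O\setminus S_0)\le\beta$.

By nondegeneracy, the restriction of $G_\xi$ to $O^c$ is absolutely continuous with respect to $R$. The second inequality in (11) therefore makes $G_\xi(S\setminus O)$ uniformly small when $\beta$ is small and $n$ is large. Together with the first inequality, this shows that $S$ is close in $G_\xi$-measure to a set $A\subset O$ with $P(A)\ge1-\delta$.

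By Lemmas 1(b), 1(c), and 2(a), we can now fix $\beta$ so that, for large $n$ and all $S\in\mathcal C$ with $\Pi(S)\le\beta$,
$$\max\Big\{\tilde v_{S_0,S},\int\tilde\psi_{S_0,S}^2dG_\xi\Big\}<V_+(P)+\nu,\qquad
\max\Big\{\tilde v_{S,S_0},\int\tilde\psi_{S,S_0}^2dG_\xi\Big\}<V_-(P)+\nu.\tag{12}$$
With probability tending to one, it follows that
$$n^{1/2}|\hat T_n-\eta|\le\omega_{k(S_0)}+o(1)+W_n(V(P)+\nu).$$
Lemma 4 gives $\operatorname{tvar}(\hat T,P)\le V(P)+\nu$, and $\nu$ is arbitrary. The reverse inequality is Theorem 1(a). ∎

### S.6 Proof of Theorem 3

*Coverage.* Let $P\in\mathcal P(K,k)$, take $S_0$ from (2), and work on the event of Section S.5. Suppose that $\eta\notin\hat I_n$. Use (9) with $z=-\zeta_\alpha$ or (10) with $z=\zeta_\alpha$. For some $S\in\mathcal C$ and one of the two orderings of the pair $(S_0,S)$, we obtain
$$|\mathbb G_n\tilde\psi|>\zeta_\alpha\tilde v^{1/2}+\omega_{k(S)}-e_n.$$

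Multiply by $(\bar v/\tilde v)^{1/2}$, which lies in $[1,C]$. Fix $\nu>0$ and enlarge $b_0$. By Lemma 1(c), the rescaled function belongs to $\mathcal F_{k(S)}((1+\nu)\bar v)$ for large $n$. Therefore
$$W_n((1+\nu)\bar v)>\zeta_\alpha\bar v^{1/2}-o(1).$$
By Lemma 4, the limiting noncoverage probability is at most $C_\nu\exp\{-\zeta_\alpha^2/(2+4\nu)\}$, uniformly over $\mathcal P(K,k)$. Here $C_\nu\ge1$ does not depend on $k$. The choice
$$\zeta_\alpha=1+\inf_{\nu>0}\{(2+4\nu)\log(C_\nu/\alpha)\}^{1/2}$$
gives honesty and satisfies $\zeta_\alpha/z_\alpha\to1$.

*Length.* Take $S_0$ from Step 4; it does not depend on $\alpha$. By (9), (10), and (12), with probability tending to one,
$$n^{1/2}|\hat I_n|\le\zeta_\alpha\{(V_++\nu)^{1/2}+(V_-+\nu)^{1/2}\}+2\omega_k+2\omega_{k(S_0)}+2W_n(\bar v)+o(1).$$
The terms after the first are bounded in probability and do not depend on $\alpha$. Since $\nu$ is arbitrary, (a) follows.

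*Lower bound.* Choose $j_\pm>1/V_\pm(P)$ with $j_+^{-1/2}+j_-^{-1/2}>w(P)-\nu$. Section S.3 provides two paths $P_t'$, with directions satisfying $\dot\eta^{\rm T}h_\pm=\pm1$ and score variances at most $j_\pm$. If $k$ is large enough, both lie in $\mathcal P(K,k)$ for small $t$.

Put $u=\Phi^{-1}(1-\alpha)$ and $x_\pm=(u-u^{1/2})j_\pm^{-1/2}$. By honesty and (7), under $P$ the interval $I_n$ contains each of the two points $\eta(\theta+n^{-1/2}x_\pm h_\pm)$ with lower limiting probability at least $\Phi(u^{1/2})$. Hence
$$n^{1/2}|I_n|\ge x_++x_--o(1)$$
with lower limiting probability at least $1-2\Phi(-u^{1/2})$. As $\alpha\to0$, this probability tends to one, and $(x_++x_-)/z_\alpha\to j_+^{-1/2}+j_-^{-1/2}$. This proves (b). ∎
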